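# Random Facets of the QAP-Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Birkhoff polytope $\mathcal B^{[2]}$, or QAP-polytope, has one vertex for each $n\times n$ permutation matrix, listing the pairwise products of its entries. Aurora and Mehta gave a general valid inequality for this polytope, with an arbitrary integer matrix of coefficients. A few highly structured instances are known to define facets. We ask what a typical instance defines. Draw the coefficients at random from $\{0,\dots,q-1\}$ and centre the inequality. We show that, with probability tending to one, it defines a facet whenever $2\le q\le(1-\varepsilon)q^*$ and a simplex of smaller dimension whenever $q\ge(1+\varepsilon)q^*$, where $q^*=4\sqrt{6/\pi}\;n!/n^{9/2}$. It follows that the general inequality defines $(n!)^{(1+o(1))n^2}$ facets, of which $n^{O(n)}$ were known. It also follows that some facets have only $(1+o(1))\dim\mathcal B^{[2]}$ vertices.

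## 1. Introduction

For $\sigma\in S_n$ let $P_\sigma$ be its permutation matrix, and let $P^{[2]}_\sigma$ be the $n^2\times n^2$ matrix with entries $(P_\sigma)_{ij}(P_\sigma)_{kl}$. The convex hull of the $P^{[2]}_\sigma$ is the *second-order Birkhoff polytope* $\mathcal B^{[2]}$. Linear optimization over it is the quadratic assignment problem, so it is also called the QAP-polytope. Its dimension [14] is
$$d=\frac{n!}{2(n-4)!}+(n-1)^2+1\sim \frac{n^4}{2}.$$

Aurora and Mehta [1] associate with integers $n_{ij}$ and $\beta$ the inequality
$$\sum_{ij,kl}n_{ij}n_{kl}Y_{ij,kl}-(2\beta-1)\sum_{ij}n_{ij}Y_{ij,ij}+\beta^2-\beta\ \ge\ 0. \tag{1}$$
Put $L(\sigma)=\sum_i n_{i\sigma(i)}$. At $Y=P^{[2]}_\sigma$ the left side equals $(L(\sigma)-\beta)(L(\sigma)-\beta+1)$, so (1) is valid. It defines a face $F$ whose vertices correspond to the *tight* permutations, those with $L(\sigma)\in\{\beta-1,\beta\}$.

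The facets found in [1, 2, 13, 14] are instances of (1) with very special coefficients. This may suggest that facet-defining instances are rare. We will show the opposite. A facet needs at least $d$ vertices, and for a random instance this is asymptotically the only requirement (Theorem 9). If at least $(1+\varepsilon)d$ tight permutations are expected, then $F$ is almost always a facet. If at most $(1-\varepsilon)d$ are expected, then $F$ is almost always a simplex. The result covers every coefficient range, from $0/1$ matrices upwards. We will use it to count the facets given by (1) (Theorem 11).

The difficulty is that the tight permutations are strongly dependent. About $n^2$ of them determine all the others, whereas we need about $n^4/2$ affinely independent vertices. We will bound $\dim F$ by the trace of a polynomial of low degree in a certain matrix. This trace involves only a few tight permutations at a time, and a few of them behave like an independent sample from a thin slab.

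## 2. The Dimension of a Face of $\mathcal B^{[2]}$

### 2.1 The Random Instance

Fix $\varepsilon\in(0,1)$ and $b_0>0$. Let $q=q(n)\ge2$, and let the $n_{ij}$ be independent and uniform on $\{0,\dots,q-1\}$. Each $L(\sigma)$ has standard deviation $s=\sqrt{n(q^2-1)/12}$. Let $\beta$ be any integer, chosen in advance, of the form
$$\beta=n(q-1)/2+bs,\qquad |b|\le b_0 .$$
Adding a constant to all $n_{ij}$ only shifts $\beta$, so the model covers any range of $q$ consecutive integers. With $\varphi(b)=e^{-b^2/2}/\sqrt{2\pi}$, put
$$\lambda=\frac{2\,n!\,\varphi(b)}{s},\qquad \bar\lambda=\max(\lambda,d),\qquad q^*=4\sqrt{6/\pi}\;e^{-b^2/2}\,\frac{n!}{n^{9/2}} .$$
Here $\lambda$ is the number of tight permutations predicted by the normal approximation, and
$$\lambda/d=(1+o(1))\,q^*/\sqrt{q^2-1}. \tag{2}$$

Throughout, $n$ is large. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\varepsilon$ and $b_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$. We write $\mathbb E$ for the average over $S_n$ and $\mathbf E$ for the expectation over random choices.

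### 2.2 Functions of Low Degree

Give the real functions on $S_n$ the inner product $\langle f,g\rangle=\mathbb E[fg]$. Let $x_{ij}(\sigma)=(P_\sigma)_{ij}$, and let $V_t$ be the span of the products of at most $t$ of the $x_{ij}$. Then $V_2$ consists of the affine functions of $P^{[2]}_\sigma$, so $\dim V_2=d+1$. Put $m=\dim V_1=(n-1)^2+1$.

The letter $\tau$ always denotes a transposition. Define
$$\Delta_\tau f(\sigma)=f(\sigma\tau)-f(\sigma),\qquad \mathcal Df=-\frac1n\sum_\tau\Delta_\tau f .$$
Then $\langle\mathcal Df,g\rangle=\frac1{2n}\sum_\tau\mathbb E[\Delta_\tau f\,\Delta_\tau g]$.

For a partition $\alpha$ of $n$, let $\chi_\alpha$ be its irreducible character and $d_\alpha$ its degree. Let $U_\alpha$ be the corresponding isotypic space of functions, and $\Pi_\alpha$ the orthogonal projection onto it. Call $n-\alpha_1$ the *level* of $\alpha$. We use three standard facts.

- **(F1)** $V_t$ is the sum of the $U_\alpha$ of level at most $t$ [10].
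- **(F2)** For a class function $\kappa$, the operator with kernel $\kappa(\sigma^{-1}\sigma')$ acts on $U_\alpha$ as the scalar $\langle\kappa,\chi_\alpha\rangle/d_\alpha$. In particular, $\Pi_\alpha$ has kernel $d_\alpha\chi_\alpha$.
- **(F3)** $\mathcal D$ acts on $U_\alpha$ as $\nu_\alpha=\frac1n\big(\binom n2-\sum_{(i,j)\in\alpha}(j-i)\big)$ [9]. For fixed level $t$ we have $d_\alpha=\Theta(n^t)$ and $\nu_\alpha=t+O(1/n)$. If $t\le1$, then $\nu_\alpha=t$.

Let $\Phi_t(\sigma)\in V_t$ be the vector with $\langle\Phi_t(\sigma),f\rangle=f(\sigma)$ for all $f\in V_t$. By (F1) and (F2), $\|\Phi_t(\sigma)\|^2=\dim V_t$. Hence
$$\|f\|_\infty=O(n^t)\,\|f\|\qquad(f\in V_t,\ t\le4). \tag{3}$$

### 2.3 A Rank Criterion

We record by a sign which of its two possible values $L$ takes at a tight permutation. Give $\Omega=S_n\times\{\pm1\}$ the uniform measure. Let $W$ be the space of functions $g(\sigma)+\xi h(\sigma)$ of $(\sigma,\xi)\in\Omega$, with $g\in V_2$ and $h\in V_1$. It is isometric to $V_2\oplus V_1$ and has dimension $M=d+1+m$. Evaluation at $\omega=(\sigma,\xi)$ is represented by $\Phi(\omega)=\Phi_2(\sigma)\oplus\xi\Phi_1(\sigma)$, and $\|\Phi(\omega)\|^2=M$. Put
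$$Z=\{(\sigma,\,2L(\sigma)-2\beta+1):\sigma\text{ is tight}\},\qquad S=\frac1{\bar\lambda}\sum_{\omega\in Z}\Phi(\omega)\Phi(\omega)^T .$$

**Lemma 1.** $\operatorname{rank}S=\dim F+1$.

*Proof.* The rank is the dimension of the restriction of $W$ to $Z$. On $Z$, the function $\xi h$ agrees with $(2L-2\beta+1)h\in V_2$. So the rank is the dimension of the restriction of $V_2$ to the tight permutations. This is the space of affine functions on $F$. $\Box$

We also need a concentration property of $\Phi$, proved in Appendix A.

**Lemma 2.** *Let $0\preceq B\preceq\mathrm{Id}$ be an operator on $W$. The fraction of $\omega\in\Omega$ with $|\Phi(\omega)^TB\,\Phi(\omega)-\operatorname{tr}B|>n^{3.8}$ is at most $\exp(-cn^{0.6})$.*

## 3. Quadratic Functions on a Slab

In this section we find a $d$-dimensional subspace of $W$ whose functions keep their norm when they are restricted to a slab $\{L\in I\}$.

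Put $a_{ij}=(n_{ij}-(q-1)/2)/s$. These variables are independent and symmetric, with variance $1/n$ and $|a_{ij}|\le\sqrt{3/n}$. Let
$$X(\sigma)=\sum_ia_{i\sigma(i)},\qquad \bar X=\mathbb EX,\qquad \eta=n^{-1/2}\log n .$$
Note that $\Delta_\tau X=O(n^{-1/2})$ and $\mathcal DX=X-\bar X$. The operator
$$\partial f=\frac1{2n}\sum_\tau\Delta_\tau X\,\Delta_\tau f$$
plays the role of differentiation with respect to $X$. It satisfies $\partial X=O(1)$ and
$$\mathbb E[\partial f]=\mathbb E[(X-\bar X)f]. \tag{4}$$
The following lemma, proved in Appendix B, supplies many functions with a small derivative.

**Lemma 3.** *W.o.p. the following hold.*

1. *$|\bar X|\le\eta$, and $|\partial X-1|\le2\eta$ outside a fraction $n^{-10}$ of $S_n$.*
2. *There is a subspace $H\subseteq W$ of dimension $d$ such that every $g+\xi h\in H$ has $\|\partial g\|\le C\eta\|g\|$ and $\|\partial h\|\le C\eta\|h\|$.*

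**Lemma 4.** *Let $q\le(n!)^2$. Fix a set $I\subseteq[\beta-q,\beta+q]$ of $w\ge qe^{-2\sqrt n}$ consecutive integers, and put $Q_I(u)=\frac sw\,\mathbb E[u^2\mathbf 1_{L\in I}]$.*

1. *W.o.p., $Q_I(u)=\varphi(b)\|u\|^2+O(n^{-1/3})$ holds for $u=1$, and for all $u=g\pm h$ such that $g+\xi h$ is a unit vector of $H$.*
2. *Except with probability $\exp(-cn^{1/5})$, we have $Q_I(u)\le n^{1/10}\|u\|^2$ for all $u\in V_2$.*

*Proof.* Fourier inversion gives
$$Q_I(u)=\frac1{2\pi}\int_{-\pi s}^{\pi s}\psi(\theta)\,G(\theta)\,d\theta, \tag{5}$$
where
$$G(\theta)=\mathbb E[u^2e^{\mathrm i\theta X}],\qquad \psi(\theta)=\frac1w\sum_{y\in I}e^{-\mathrm i\theta(y-n(q-1)/2)/s}.$$
We have $|\psi|\le1$. The usual bound on the Dirichlet kernel gives $\int|\psi|=O((s/w)\log 2w)\le e^{O(\sqrt n)}$.

*Large frequencies.* The characteristic function of $a_{11}$ is $\hat a(\theta)=\sin(q\theta/2s)/(q\sin(\theta/2s))$. For $|\theta|\le\pi s$ it satisfies $|\hat a(\theta)|\le\exp(-c\min(\theta^2/n,1))$.

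Two uniform permutations agree in more than $n/2$ places with probability at most $1/\lceil n/2\rceil!$. Otherwise their matrices differ in at least $n$ cells. So for a fixed unit vector $f\in V_4$, (3) gives
$$\mathbf E\,\big|\mathbb E[fe^{\mathrm i\theta X}]\big|^2\le O(n^8)\Big(|\hat a(\theta)|^n+\frac1{\lceil n/2\rceil!}\Big)\le O(n^8)\big(e^{-c\theta^2}+e^{-cn}\big).$$
Let $\theta_0$ be $\log n$ or $n^{1/10}$. Take square roots, integrate against $|\psi|$ over $|\theta|>\theta_0$, and sum over an orthonormal basis of $V_4$. By Markov's inequality, except with probability $n^{O(1)}e^{-c\theta_0^2}$,
$$\int_{\theta_0<|\theta|\le\pi s}|\psi(\theta)|\,\big|\mathbb E[fe^{\mathrm i\theta X}]\big|\,d\theta\le n^{-10}\|f\|\quad\text{for all }f\in V_4 .$$
We apply this to $f=u^2$, which has norm $O(n^2)\|u\|^2$. Taking $\theta_0=n^{1/10}$ and using $|G|\le\|u\|^2$ proves part 2.

*Small frequencies.* For part 1 take $\theta_0=\log n$ and assume the conclusions of Lemma 3. The functions $u$ in question have $\|u\|\le2$ and $\|\partial u\|=O(\eta)$. By (4),
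$$G'(\theta)=\mathrm i\bar XG(\theta)+\mathrm i\,\mathbb E[\partial(u^2e^{\mathrm i\theta X})].$$
Taylor expansion gives
$$\Delta_\tau(u^2e^{\mathrm i\theta X})=e^{\mathrm i\theta X}\big(\mathrm i\theta u^2\Delta_\tau X+2u\Delta_\tau u\big)+O\big(\theta^2u^2(\Delta_\tau X)^2+(\Delta_\tau u)^2\big).$$
Multiply by $\Delta_\tau X/2n$, sum over $\tau$ and average. Since $\Delta_\tau X=O(n^{-1/2})$ and $\langle\mathcal Du,u\rangle=O(1)$, we get
$$\mathbb E[\partial(u^2e^{\mathrm i\theta X})]=\mathrm i\theta\,\mathbb E[u^2e^{\mathrm i\theta X}\partial X]+2\,\mathbb E[ue^{\mathrm i\theta X}\partial u]+O\big((1+\theta^2)n^{-1/2}\big).$$
The second term is $O(\eta)$ by Cauchy–Schwarz. Lemma 3 and (3) give $\mathbb E[u^2|\partial X-1|]=O(\eta)$. Hence $G'=-\theta G+O(\eta\log n)$ for $|\theta|\le\log n$. Solving this equation,
$$G(\theta)=\|u\|^2e^{-\theta^2/2}+O(\eta\log^2n).$$
In the same range $\psi(\theta)=e^{-\mathrm i\theta b}+O(\eta)$. Substitution into (5) proves part 1. $\Box$

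When $q$ is not too large, a single value of $L$ is already a thick enough slab.

**Corollary 5.** *If $2\le q\le e^{2\sqrt n}$, then w.o.p. $F$ is a facet with $(1+o(1))\lambda$ vertices.*

*Proof.* Use Lemma 4 with $I=\{\beta\}$ and with $I=\{\beta-1\}$. For every unit vector $f=g+\xi h$ of $H$,
$$\sum_{\omega\in Z}f(\omega)^2=\frac{n!}{s}\big(Q_{\{\beta\}}(g+h)+Q_{\{\beta-1\}}(g-h)\big)=(1+o(1))\lambda>0 .$$
So $\operatorname{rank}S\ge d$. Taking $u=1$ gives $|Z|=(1+o(1))\lambda<n!$, so $F$ is a proper face. Now apply Lemma 1. $\Box$

## 4. Random Facets of $\mathcal B^{[2]}$

In Sections 4.1 and 4.2 we assume that
$$e^{2\sqrt n}<q\le(n!)^2,\qquad |q/q^*-1|\ge\varepsilon .$$
By (2), $|\lambda-d|\ge\varepsilon d/3$.

### 4.1 Independent Vertices

Put $w=\lceil qe^{-\sqrt n}\rceil$, $I=\{\beta,\dots,\beta+w-1\}$ and
$$\Lambda=\{(\sigma,\xi)\in\Omega:L(\sigma)\in I\}.$$
Given the coefficients, form a multiset $Z'$ by giving each point of $\Lambda$ an independent Poisson multiplicity with mean $1/w$. Define $S'$ from $Z'$ as $S$ was defined from $Z$.

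We use the matrix Chernoff bounds [18, Theorem 1.1]. Let $A$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$, with $\mu_-\mathrm{Id}\preceq\mathbf EA\preceq\mu_+\mathrm{Id}$. Then
$$\Pr\big[A\not\succeq\tfrac12\mu_-\mathrm{Id}\big]\le ke^{-\mu_-/(8R)},\qquad \Pr[\|A\|\ge y]\le k2^{-y/R}\quad(y\ge6\mu_+). \tag{6}$$
The next lemma is proved in Appendix C.

**Lemma 6.** *Let $v$ be a random vector in $\mathbb R^d$ with $\mathbf Evv^T=\mathrm{Id}$ and $\|v\|^2\le2d$. Suppose that for every $0\preceq B\preceq\mathrm{Id}$,*
$$\Pr\big[|v^TBv-\operatorname{tr}B|>d^{0.96}\big]\le\exp(-d^{0.1}). \tag{7}$$
*Let $v_1,\dots,v_N$ be independent copies of $v$, where $|N-d|\ge\varepsilon' d$ for a fixed $\varepsilon'\in(0,1)$. Then w.o.p. $\sum_iv_iv_i^T$ has $\min(N,d)$ eigenvalues of size at least $\max(N,d)/\log^9d$.*

**Lemma 7.** *Put $\delta=\log^{-10}n$.*

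1. *W.o.p., $|Z'|=\lambda+O(n^{-1/3}\bar\lambda)$, and $S'$ has at least $\min(|Z'|,d)$ eigenvalues of size at least $\delta$.*
2. *$\Pr[\|S'\|>n^{1/5}]\le\exp(-cn^{1/5})$.*

*Proof.* (1) Fix coefficients for which Lemma 4(1) holds. Then $|Z'|$ is Poisson with mean $|\Lambda|/w=(1+O(n^{-1/3}))\lambda$. Since $\bar\lambda\ge d$, the Poisson tail bound gives the first claim. Given $|Z'|$, the members of $Z'$ are independent uniform points of $\Lambda$.

Let $\omega$ be uniform on $\Lambda$, let $\Pi_H$ be the projection onto $H$, and let $\Sigma$ be the second-moment matrix of $\Pi_H\Phi(\omega)$. By Lemma 4(1), $\|\Sigma-\mathrm{Id}\|=O(n^{-1/3})$ on $H$. Put $v=\Sigma^{-1/2}\Pi_H\Phi(\omega)$. Then $\mathbf Evv^T=\mathrm{Id}$ and $\|v\|^2\le2d$.

For $0\preceq B\preceq\mathrm{Id}$ we have $v^TBv=\Phi(\omega)^T\tilde B\,\Phi(\omega)$, where $\tilde B=\Pi_H\Sigma^{-1/2}B\,\Sigma^{-1/2}\Pi_H$. Here $0\preceq\tilde B\preceq2\,\mathrm{Id}$ and $\operatorname{tr}\tilde B=\operatorname{tr}B+O(n^{11/3})$. Also $|\Lambda|/|\Omega|\ge e^{-2\sqrt n}$. So Lemma 2, applied to $\tilde B/2$, implies (7).

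Lemma 6 with $\varepsilon'=\varepsilon/4$ now gives the required eigenvalues for the compression of $S'$ to $H$. By interlacing, $S'$ has them too.

(2) If the coefficients satisfy Lemma 4(2), then the conditional expectation of $S'$ has norm $O(n^{1/10})$. Each member of $Z'$ contributes a matrix of norm $M/\bar\lambda\le2$. A Poisson variable is a limit of binomial variables, so the second bound in (6) applies and gives the claim. $\Box$

### 4.2 Comparison with the Tight Vertices

For $f:\Omega^j\to[-1,1]$ write
$$f[Z]=\bar\lambda^{-j}\sum_{\omega_1,\dots,\omega_j\in Z}f(\omega_1,\dots,\omega_j).$$
Define $f[Z']$ in the same way, regarding copies of a point as different members of $Z'$.

**Lemma 8.** *If $1\le j\le n^{1/5}$, then $|\mathbf Ef[Z]-\mathbf Ef[Z']|\le e^{-\sqrt n/2}$ and $|\mathbf Ef[Z']|\le n^{O(j)}$.*

*Proof.* Take $1\le k\le j$ and a tuple $((\sigma_a,\xi_a))_{a\le k}\in\Omega^k$. Let $\rho$ be the expected number of $k$-tuples of different members of $Z$ that equal this tuple, and let $\rho'$ be the same for $Z'$. For $y\in\mathbb Z^k$ put
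$$P(y)=\Pr[L(\sigma_a)=y_a\text{ for all }a].$$
If two of the $\sigma_a$ coincide, then $\rho=0$. Otherwise $\rho=P(y)$ for some $y\in\{\beta-1,\beta\}^k$. The factorial moments of the Poisson distribution give $\rho'=w^{-k}\sum_{y\in I^k}P(y)$ in all cases.

Let $\kappa=\max(1,2\,n!/q)=O(\sqrt n\,\bar\lambda)$. We will show that
$$\sum_{\Omega^k}|\rho-\rho'|\le\kappa^ke^{-\sqrt n+O(n^{2/5})},\qquad \sum_{\Omega^k}\rho'\le2\kappa^k. \tag{8}$$
This suffices. Indeed, sort the terms of $f[Z]$ and $f[Z']$ according to which positions hold the same member. There are at most $j^j$ patterns, and $(j\kappa/\bar\lambda)^j\le n^{O(j)}$.

Call a tuple of permutations *good* if each of them uses a private cell, one that none of the others uses. Call it *bad* otherwise.

*Good tuples.* Choose a private cell for each $\sigma_a$, and let $L_a$ be the sum of its other $n-1$ coefficients. Conditioning on all coefficients outside the chosen cells gives
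$$P(y)=q^{-k}\Pr[0\le y_a-L_a<q\text{ for all }a].$$
Each $L_a$ takes any given value with probability at most $1/q$. So changing every $y_a$ by at most $w$ changes the last probability by at most $2kw/q$. Thus $\rho'\le q^{-k}$ and $|\rho-\rho'|\le4ke^{-\sqrt n}q^{-k}$. Summed over at most $(2\,n!)^k$ tuples, these are at most $\kappa^k$ and $4ke^{-\sqrt n}\kappa^k$.

*Bad tuples.* Suppose the matrices $P_{\sigma_a}$ span a space of dimension $r$, and choose a basis among them. The coefficients satisfy $r$ independent linear equations with probability at most $q^{-r}$. Hence $\rho\le q^{-r}$ and $\rho'\le q^{-r}w^{r-k}$. A space of dimension $r$ contains at most $2^r$ zero-one vectors. So each ordered basis arises from at most $4^k2^{k^2}$ tuples of $\Omega^k$. There are two cases.

Suppose the basis is bad. Then one of its members is covered by the others, so there are at most $r\cdot r^n(n!)^{r-1}\le e^{-n}(n!)^r$ such bases.

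Suppose the basis is good. Write a permutation matrix in its span as a combination of the basis. The private cells show that the weights are $0$ or $1$, and a row sum shows that they add up to $1$. So that matrix belongs to the basis. As the whole tuple is bad, we have $r<k$, and a permutation is repeated. Hence $\rho=0$ and $\rho'\le q^{-r}/w$.

The sum of $\rho+\rho'$ over bad tuples is therefore at most $k\,4^k2^{k^2}\kappa^k(2e^{-n}+1/w)$. Since $w\ge e^{\sqrt n}$ and $k^2\le n^{2/5}$, (8) follows. $\Box$

### 4.3 The Threshold

**Theorem 9.** *Choose an instance of (1) as in Section 2.1. With probability $1-o(1)$, uniformly in $q$ and $\beta$, the following hold.*

1. *If $2\le q\le(1-\varepsilon)q^*$, it defines a facet of $\mathcal B^{[2]}$ with $(1+o(1))\lambda$ vertices.*
2. *If $q\ge(1+\varepsilon)q^*$, it defines a simplex, possibly empty, with fewer than $d$ vertices. In particular it does not define a facet.*

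*Proof.* Corollary 5 covers $q\le e^{2\sqrt n}$. If $q>(n!)^2$, then $\mathbf E|Z|\le2\,n!/q=o(1)$, so $F$ is almost always empty. We may therefore use Lemmas 7 and 8.

*The number of vertices.* Lemma 8 with $f=1$ gives $\mathbf E|Z'|^4\le n^{O(1)}\bar\lambda^4$. Together with Lemma 7(1) and Cauchy–Schwarz, this gives $\mathbf E(|Z'|-\lambda)^2=o(\bar\lambda^2)$. By Lemma 8 the same holds for $Z$. So $|Z|=\lambda+o(\bar\lambda)$ with probability $1-o(1)$. This proves both claims about the number of vertices.

*The dimension.* Let $k=\lceil n^{1/8}\rceil$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$p(x)=\left(\frac{T_k\big(1+(\delta-x)n^{-1/5}\big)}{T_k\big(1+\delta n^{-1/5}\big)}\right)^2 .$$
Then $p\ge0$, $p(0)=1$, and $p\le1$ on $[0,n^{1/5}]$. Since $T_k(1+y)\ge\frac12(1+\sqrt{2y})^k$ for $y\ge0$, we have $p\le\exp(-n^{1/50})$ on $[\delta,n^{1/5}]$. The absolute values of the coefficients of $p$ sum to $e^{O(k)}$.

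With indices read cyclically,
$$\operatorname{tr}S^j=\bar\lambda^{-j}\sum_{\omega_1,\dots,\omega_j\in Z}\ \prod_{a=1}^j\langle\Phi(\omega_a),\Phi(\omega_{a+1})\rangle ,$$
and likewise for $S'$. Each product has absolute value at most $M^j$. So Lemma 8, for $j\le4k$, gives
$$|\mathbf E\operatorname{tr}p(S)-\mathbf E\operatorname{tr}p(S')|\le n^{O(k)}e^{-\sqrt n/2}=o(1),$$
$$\mathbf E(\operatorname{tr}p(S'))^2\le M\,\mathbf E\operatorname{tr}p^2(S')\le n^{O(k)} .$$
By the second bound, Lemma 7(2) and Cauchy–Schwarz, the event $\|S'\|>n^{1/5}$ contributes $o(1)$ to $\mathbf E\operatorname{tr}p(S')$. Outside this event $\operatorname{tr}p(S')\le M$. If Lemma 7(1) also holds, then $\operatorname{tr}p(S')\le M-\min(|Z'|,d)+o(1)$.

Every zero eigenvalue of $S$ contributes $1$ to $\operatorname{tr}p(S)$, so $M-\operatorname{rank}S\le\operatorname{tr}p(S)$. Combining these estimates,
$$\mathbf E\operatorname{rank}S\ \ge\ \mathbf E\min(|Z'|,d)-o(1). \tag{9}$$

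In case 1, $|Z'|\ge d$ w.o.p., so the right side of (9) is $d-o(1)$. By Lemma 1 the rank is at most $d+1$. It equals $d+1$ only if every permutation is tight, which has probability at most $2/q=o(1)$. Hence the rank is $d$ with probability $1-o(1)$, and then $F$ is a facet.

In case 2, $\bar\lambda=d$ and $|Z'|<d$ w.o.p. By the fourth-moment bound, the right side of (9) is $\mathbf E|Z'|-o(1)$. By Lemma 8 this is $\mathbf E|Z|-o(1)$. So the nonnegative integer $|Z|-\operatorname{rank}S$ has expectation $o(1)$. When it is zero, Lemma 1 says that the vertices of $F$ are affinely independent. $\Box$

The two ends of the range in part 1 give the following.

**Corollary 10.** *Almost all $0/1$ matrices $(n_{ij})$ define a facet with $\beta=\lfloor n/2\rfloor$. Moreover, $\mathcal B^{[2]}$ has facets with only $(1+o(1))d$ vertices.*

*Proof.* For the first claim take $q=2$. For the second take $\beta=\lfloor n(q-1)/2\rfloor$ and let $q/q^*$ tend to $1$ from below sufficiently slowly. Then $\lambda\sim d$ by (2). $\Box$

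Theorem 9 does not describe the window $q\sim q^*$. In particular, it does not decide whether some of these facets are exactly simplices.

## 5. The Number of Facets Given by Inequality (1)

**Theorem 11.** *For large $n$, the number of facets of $\mathcal B^{[2]}$ defined by instances of (1) lies between $(n!/n^5)^m$ and $(2\,n!)^m$, where $m=(n-1)^2+1$. Its natural logarithm is therefore $n^3\log n-n^3+O(n^2\log n)$.*

*Proof.* We first show that no nonzero $h\in V_1$ vanishes on all vertices of a facet. The functions of $V_2$ that vanish there form a one-dimensional space, which would contain every $hx_{ij}$. For fixed $i$ these functions have disjoint supports, so only one of them could be nonzero. Then $h$ would be supported on a single permutation. Its translates would span all functions on $S_n$, contradicting $m<n!$.

So every facet contains $m$ vertices whose permutation matrices are linearly independent. If the facet is defined by (1), then $L-\beta\in V_1$ takes the values $0$ and $-1$ on these permutations. These values determine $L-\beta$, and hence the facet. There are at most $(2\,n!)^m$ choices of the permutations and the values. This is the upper bound.

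For the lower bound take $q=\lceil4\,n!/n^5\rceil$ and $\beta=\lfloor n(q-1)/2\rfloor$. By Theorem 9, a random instance defines a facet with probability at least $1/2$. To define a given facet, its coefficients must satisfy one of $2^m$ systems of $m$ independent linear equations. This has probability at most $(2/q)^m$. So there are at least $\frac12(q/2)^m\ge(n!/n^5)^m$ facets. The last statement follows from Stirling's formula. $\Box$

**Corollary 12.** *Almost all the facets counted in Theorem 11 can be written in the form (1) only with $\max|n_{ij}|>n!/n^8$.*

*Proof.* The number of instances with smaller coefficients and a nonempty face has logarithm at most $n^2(\log n!-8\log n+O(1))$. The lower bound of Theorem 11 has logarithm $n^2(\log n!-7\log n+O(1))$. $\Box$

### 5.1 Previously Known Facets and Related Work

The facet-defining instances of (1) known before are the nonnegativity constraints, the box inequalities of Jünger and Kaibel [13, 14], the families of Aurora and Mehta [1], and the family of Aurora and Tiwary [2]. All have $n_{ij}\in\{0,\pm1\}$. Each is specified by a few subsets of $[n]$ or by a partial permutation, so together they number $n^{O(n)}$. Aurora and Tiwary note that (1) does not always define a facet, and they point to the problem of finding conditions under which it does. We know of no earlier study of typical instances.

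Inequality (1) is the analogue of the hypermetric and Boros–Hammer inequalities for the cut and Boolean quadric polytopes [7, 8]. Random choices have been used to construct $0/1$ polytopes with many facets [4, 11]. In those constructions the vertex set is random, while here the polytope is fixed and the inequality is random.

Several of our tools have earlier sources. The differential equation in Lemma 4 is a form of Stein's method of exchangeable pairs [17]. Comparing the solutions of a random linear equation with a Poisson model through their moments is familiar from random number partitioning [6]. The resolvent step in Appendix C is the usual one in proofs of the Marchenko–Pastur law, as in [3]. The lower bounds on sample covariance matrices in [15, 16] assume small-ball or moment conditions on every one-dimensional marginal. Such conditions fail here, because $x_{11}x_{22}$ is nonzero on only a fraction $1/(n(n-1))$ of $S_n$.

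## Appendix A. Proof of Lemma 2

We have $\|\Phi_2\|=O(n^2)$ and $\|\Phi_1\|=O(n)$. So replacing $B$ by its compression to $V_2$ changes the quadratic form by $O(n^3)$ and the trace by $O(n^2)$. It is therefore enough to treat $f(\sigma)=\Phi_2(\sigma)^TB\,\Phi_2(\sigma)$ for an operator $0\preceq B\preceq\mathrm{Id}$ on $V_2$. Its mean is $\operatorname{tr}B$.

By (F1) and (F2), $\langle\Phi_2(\sigma),\Phi_2(\sigma')\rangle=K(\sigma^{-1}\sigma')$, where $K$ is the sum of $d_\alpha\chi_\alpha$ over levels at most $2$. Let $c_1$ and $c_2$ count fixed points and $2$-cycles. The four characters involved are
$$1,\qquad c_1-1,\qquad \binom{c_1}2+c_2-c_1,\qquad \binom{c_1-1}2-c_2 .$$
The Gram matrix of the vectors $\Delta_\tau\Phi_2(\sigma)$ has entries $K(\mathrm{id})-K(\tau)-K(\tau')+K(\tau\tau')$. Every entry is $O(n^3)$. If $\tau$ and $\tau'$ are disjoint, the entry is a second difference along $(c_1,c_2)=(n,0),(n-2,1),(n-4,2)$, and so is $O(n^2)$. The absolute row sums, and hence the norm of the Gram matrix, are $O(n^4)$.

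By convexity, $f(\sigma)-f(\sigma\tau)\le-2\langle B\Phi_2(\sigma),\Delta_\tau\Phi_2(\sigma)\rangle$. Therefore
$$\frac1n\sum_\tau\big(f(\sigma)-f(\sigma\tau)\big)_+^2\le O(n^3)\,\|B\Phi_2(\sigma)\|^2=O(n^7).$$
The modified logarithmic Sobolev inequality for random transpositions [12, 5] states that, with an absolute constant $C$, every real function $u$ on $S_n$ satisfies
$$\mathbb E[ue^u]-\mathbb E[e^u]\log\mathbb E[e^u]\le C\langle\mathcal Du,e^u\rangle .$$
We apply Herbst's argument. For $u=\theta f$ with $\theta>0$,
$$\langle\mathcal Du,e^u\rangle\le\theta^2\,\mathbb E\Big[e^{\theta f(\sigma)}\,\frac1n\sum_\tau\big(f(\sigma)-f(\sigma\tau)\big)_+^2\Big]=O(n^7)\,\theta^2\,\mathbb Ee^{\theta f}.$$
So the derivative of $\theta^{-1}\log\mathbb Ee^{\theta f}$ is at most $Cn^7$, which gives $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{Cn^7\theta^2}$. Hence $f>\operatorname{tr}B+y$ on a fraction at most $\exp(-cy^2/n^7)$ of $S_n$.

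Since $\|\Phi_2\|^2=\dim V_2$ is constant, the same bound for $\mathrm{Id}-B$ controls the lower tail. Take $y=n^{3.8}/2$. $\Box$

## Appendix B. Proof of Lemma 3

(1) The bound on $\bar X=\frac1n\sum_{ij}a_{ij}$ follows from Hoeffding's inequality.

For fixed $\sigma$, the variable $\partial X(\sigma)=\frac1{2n}\sum_\tau(\Delta_\tau X(\sigma))^2$ has expectation $1-1/n$. Changing one of the $n$ coefficients used by $\sigma$ changes it by $O(1/n)$. Changing any other coefficient changes it by $O(1/n^2)$. The bounded differences inequality gives $\Pr[|\partial X(\sigma)-1|>2\eta]\le2e^{-c\log^2n}$. Now apply Markov's inequality to the fraction of such $\sigma$.

(2) We show that $\partial$ lowers the degree, up to a small error. Expanding $\Delta_\tau(Xf)$ gives
$$2\,\partial f=X\,\mathcal Df+(X-\bar X)f-\mathcal D(Xf).$$
Regard $X$ as a multiplication operator. By (F3),
$$2\,\Pi_\gamma\,\partial\,\Pi_\alpha=(\nu_\alpha+1-\nu_\gamma)\,\Pi_\gamma X\Pi_\alpha-\bar X\,\Pi_\gamma\Pi_\alpha . \tag{10}$$
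Let $\alpha$ have level at most $2$. If the level of $\gamma$ exceeds that of $\alpha$ by two or more, then (10) vanishes by (F1). Suppose it exceeds it by $0$ or $1$.

For fixed $k\times l$ matrices $B_e$ and independent uniform signs $\zeta_e$, [18, Theorem 1.5] states that
$$\Pr\Big[\Big\|\sum_e\zeta_eB_e\Big\|\ge y\Big]\le(k+l)\,e^{-y^2/(2v)},\qquad v=\max\Big(\Big\|\sum_eB_eB_e^T\Big\|,\Big\|\sum_eB_e^TB_e\Big\|\Big).$$
Condition on the $|a_{ij}|$ and apply this to $\Pi_\gamma X\Pi_\alpha=\sum_{ij}a_{ij}\,\Pi_\gamma x_{ij}\Pi_\alpha$.

The operator $\sum_{ij}x_{ij}\Pi_\gamma x_{ij}$ has kernel $d_\gamma\chi_\gamma c_1$, where $c_1$ counts fixed points. By (F2) it acts on $U_\alpha$ as $(d_\gamma/d_\alpha)\langle\chi_\gamma c_1,\chi_\alpha\rangle$. The last inner product equals that of the restrictions of $\chi_\gamma$ and $\chi_\alpha$ to $S_{n-1}$, which is at most $2$ by the branching rule. The same computation applies with $\alpha$ and $\gamma$ exchanged. Hence
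$$v\le\frac6n\max\Big(\frac{d_\gamma}{d_\alpha},\frac{d_\alpha}{d_\gamma}\Big).$$
If the levels are equal, then $v=O(1/n)$, so $\|\Pi_\gamma X\Pi_\alpha\|=O(\eta)$ w.o.p. If $\gamma$ is one level higher, then $v=O(1)$ and the norm is $O(\log n)$ w.o.p., but now $\nu_\alpha+1-\nu_\gamma=O(1/n)$. In both cases (10) has norm $O(\eta)$.

Only boundedly many pairs $\alpha,\gamma$ occur. So w.o.p., for $t=1,2$ and all $f\in V_t$, the component of $\partial f$ orthogonal to $V_{t-1}$ has norm $O(\eta)\|f\|$. Put
$$H_t=\{f\in V_t:\partial f\perp V_{t-1}\}.$$
Then $\|\partial f\|=O(\eta)\|f\|$ on $H_t$, and $\dim H_t\ge\dim V_t-\dim V_{t-1}$. Thus $\dim H_2+\dim H_1\ge d$. Take for $H$ any $d$-dimensional subspace of $\{g+\xi h:g\in H_2,\ h\in H_1\}$. $\Box$

## Appendix C. Proof of Lemma 6

Put $\ell=\log d$. Constants in this proof may depend on $\varepsilon'$. By (6), the sum of any fixed set of at most $2d$ of the $v_iv_i^T$ has norm at most $d\ell^2$ w.o.p.

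*Case $N\ge(1+\varepsilon')d$.* First let $N=\lceil(1+\varepsilon')d\rceil$. Let $A_1$ be the sum of the first $N_1=\lceil(1+\varepsilon'/2)d\rceil$ terms, and $A_2$ the sum of the other $N_2\ge\varepsilon'd/3$ terms. We show that $A_1$ has few small eigenvalues, and that $A_2$ is large on the span of their eigenvectors.

Put $z=d\ell^{-3}$ and, for $i\le N_1$,
$$G=(A_1+z\,\mathrm{Id})^{-1},\qquad G_i=(A_1-v_iv_i^T+z\,\mathrm{Id})^{-1},\qquad y_i=v_i^TG_iv_i .$$
The matrix $zG_i$ lies between $0$ and $\mathrm{Id}$ and is independent of $v_i$. By (7), w.o.p. $1+y_i\ge\operatorname{tr}G_i\ge\operatorname{tr}G$ for all $i$. The Sherman–Morrison formula gives
$$d\ge\operatorname{tr}(A_1G)=\sum_{i\le N_1}\frac{y_i}{1+y_i}\ge N_1\Big(1-\frac1{\operatorname{tr}G}\Big).$$
So $\operatorname{tr}G=O(1)$. Let $E$ be the span of the eigenvectors of $A_1$ with eigenvalue below $z$. Then $\dim E\le2z\operatorname{tr}G=O(z)$.

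Condition on $A_1$, and let $\Pi$ be the projection onto $E$. By (7), $\|\Pi v\|^2\le Cz$ except with probability $\exp(-d^{0.1})$. Replacing the exceptional vectors by zero changes the second-moment matrix by $o(1)$. The first bound in (6), with $R=Cz$, then gives $\Pi A_2\Pi\succeq(N_2/3)\Pi$ w.o.p.

Write a unit vector as $x=x_1+x_2$ with $x_1\perp E$ and $x_2\in E$. If $\|x_1\|\ge\ell^{-2}$, then $x^TA_1x\ge d\ell^{-7}$. Otherwise
$$\|A_2^{1/2}x\|\ge\sqrt{N_2/3}\,\|x_2\|-\sqrt d\,\ell\,\|x_1\|\ge c\sqrt d .$$
Hence $A_1+A_2\succeq d\ell^{-7}\,\mathrm{Id}$ w.o.p.

For larger $N$, form at least $N/(4d)$ disjoint groups of the size just treated. By Markov's inequality, w.o.p. at least half of them satisfy this bound. The least eigenvalue of the full sum is then at least $N\ell^{-7}/8\ge N\ell^{-9}$.

*Case $N\le(1-\varepsilon')d$.* Split $[N]$ into at most $2\ell^8$ groups of size at most $d\ell^{-8}$. Fix a group $J$ and condition on the $v_i$ with $i\notin J$. Let $\Pi$ be the projection onto their orthogonal complement, so that $\operatorname{tr}\Pi\ge\varepsilon'd$. Let $\Gamma$ be the Gram matrix of the vectors $\Pi v_i$, $i\in J$. By (7), w.o.p. its diagonal entries are at least $\varepsilon'd/2$.

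Fix disjoint $J_1,J_2\subseteq J$, and let $Q$ be the matrix with columns $\Pi v_i$, $i\in J_1$. W.o.p. $\|Q\|^2\le d\ell^2$, and we condition on such a $Q$. The $J_1\times J_2$ block of $\Gamma$ has independent columns $Q^Tv_i$, $i\in J_2$. Their second-moment matrices sum to $|J_2|\,Q^TQ$, which has norm at most $d^2\ell^{-6}$. By (7), applied to the projection onto the range of $Q$, w.o.p. each column has squared norm at most $2d^2\ell^{-6}$. Truncating at this value and using the second bound in (6), we find that the block has norm at most $d\ell^{-2}$ w.o.p.

Now halve $J$ repeatedly. This writes the off-diagonal part of $\Gamma$ as a sum of $O(\ell)$ matrices. Each consists of blocks of the above kind and their transposes, placed in disjoint rows and disjoint columns. So w.o.p. the off-diagonal part has norm $O(d/\ell)$, and $\Gamma\succeq(\varepsilon'd/3)\,\mathrm{Id}$. By a union bound this holds for all groups at once.

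For a unit vector $x\in\mathbb R^N$, choose a group $J$ with $\|x_J\|^2\ge\ell^{-8}/2$. With the $\Pi$ and $\Gamma$ of that group,
$$\Big\|\sum_ix_iv_i\Big\|^2\ge\Big\|\Pi\sum_ix_iv_i\Big\|^2=x_J^T\Gamma x_J\ge d\ell^{-9}.$$
So all $N$ eigenvalues of the Gram matrix of $v_1,\dots,v_N$ are at least $d\ell^{-9}$. They are also eigenvalues of $\sum_iv_iv_i^T$. $\Box$
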